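# A Sharp Bound on the Information Lost by the MLE under Adaptive Saturated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reducing a sample to the maximum likelihood estimate loses Fisher information. This work determines how much of the loss can be removed by design when the sample size $n$ is fixed. The setting is smooth nonlinear regression on an interval, with a known regular error density, $p\ge2$ parameters, and a $p$-point locally $D$-optimal design that has a nondegenerate interior support point. Allocation proportions are required to converge to the optimal ones. In the limit the fixed design loses $p\gamma^2$ observations, where $\gamma$ is the statistical curvature. Designs on the optimal support that adapt only to the ancillary configurations lose at least $\gamma^2$, and the relevant subset design of Lane (2021) attains this value. Altering its last $O(\log^2n)$ assignments lowers the loss to $\{p\kappa+o(1)\}/n$. The constant $\kappa$ is explicit and vanishes exactly for log-concave errors. No design whose last support point is chosen in an asymptotically ancillary way does better. Without that restriction the constant can fall by at most a factor depending on $p$.

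## 1. Introduction

Let $S$ be the score of a sample and let $\hat\theta$ be the maximum likelihood estimate (MLE) of a $p$-dimensional parameter $\theta$. In a model that is differentiable in quadratic mean, the score of a statistic is the conditional expectation of $S$ given that statistic [Pollard (2013)]. The Fisher information in the sample and the Fisher information in the MLE are therefore $F=\operatorname{Var}(S)$ and $G=\operatorname{Var}(E[S\mid\hat\theta])$, and

$$\operatorname{tr}(F-G)=\min_\phi E|S-\phi(\hat\theta)|^2.\tag{1}$$

For independent sampling from a smooth continuous one-parameter family, $F-G$ tends to the information in $\gamma^2$ observations [Fisher (1925); Rao (1961); Efron (1975)]. Fisher (1934) recovered this loss by conditioning on an ancillary statistic, whose observed value defines a *relevant subset*. Lane (2021) starts from the same gap between $F$ and $G$ and brings the relevant subset into the design. The question studied here is how small a design can make the gap itself.

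### 1.1. Optimal Design

Responses follow the model

$$y(t)=\eta_{x(t)}(\theta)+\varepsilon(t),\qquad t=1,\dots,n,$$

where the errors are independent, with known density $f$ and location information $\mu$. The point $x(t)$ lies in an interval $\mathcal X$ and may depend on earlier data and on independent randomization. Write $\dot\eta_x$ for the gradient in $\theta$.

The fixed locally $D$-optimal design (FLOD) is assumed to be *saturated*: it puts weight $1/p$ on each of $x_1,\dots,x_p$. This is true of the three $D$-optimal designs in Lane (2021). With $M=p^{-1}\sum_i\dot\eta_{x_i}\dot\eta_{x_i}^T$, define

$$L_n=n-\{|G|/|\mu M|\}^{1/p}.$$

This is the number of observations lost by running a given design and reporting only the MLE, compared with keeping the entire sample from the FLOD. It charges both for an inefficient design and for the reduction of the data.

### 1.2. Relevant Subset Designs

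A relevant subset design (RSD) assigns observations so that the observed information at each support point stays proportional to the optimal weight [Lane (2019, 2021, 2022)]. Lane (2022) shows that this removes one component of the variability of the conditional information. The variability of the total information remains.

If the sample size may be random, the total can be controlled by a stopping rule [Grambsch (1983); Okamoto, Amari and Takeuchi (1991)]. Here $n$ is fixed, and the design instead makes the MLE *record* the total. The closest precedent for this effect is the multinomial counterexample of Efron (1975), in which discreteness lets the MLE retain more information than the curvature formula predicts.

### 1.3. Summary of Contributions

The results assume the conditions of Section 7: regular errors (C1), a smooth identifiable mean (C2), and strict inequality in the equivalence theorem off the support (C3). The construction in item 3 also uses a nondegeneracy condition (C4). The lower bounds concern designs whose allocation proportions converge to $1/p$.

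1. For the FLOD, $L_n\to p\gamma^2$. Among designs on its support that adapt only to the configurations, the least limit is $\gamma^2$, and the RSD attains it (Theorem 3.1).
2. Every design satisfies $\liminf nL_n\ge c_p\,p\kappa$, with $c_p>0$. If the choice of the last support point is asymptotically ancillary, then $\liminf nL_n\ge p\kappa$ (Theorem 4.1).
3. A modified RSD of this kind has $nL_n\to p\kappa$ (Theorem 4.3).

Items 2 and 3 are the main result. Together they show that the only unavoidable loss of order $1/n$ comes from the last observation.

## 2. Two Measures of Curvature

Let $\rho=-\log f$, $\psi=\rho'$ and $\nu_k=E\rho^{(k)}(\varepsilon)$. Integration by parts gives $E\psi=0$, $E\psi^2=\nu_2=\mu$ and $E\psi\psi'=\nu_3$. The function

$$v=\psi'-(\nu_3/\mu)\psi$$

therefore has mean $\mu$ and is uncorrelated with $\psi$. Define

$$\gamma^2=\mu^{-2}\operatorname{Var}v(\varepsilon),\qquad \kappa=\mu^{-2}E\operatorname{Var}\{\psi'(\varepsilon)\mid\psi(\varepsilon)\}.$$

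Efron's $\gamma^2$ measures the part of the observed information in one response that is not a *linear* function of its score. The constant $\kappa\le\gamma^2$ measures the part that is not a function of the score at all.

**Proposition 2.1.** *Under (C1), $\kappa=0$ if and only if $f$ is log-concave.*

## 3. Relevant Subset Design

Let $N_i$ count the design points whose nearest support point is $x_i$. A sequence of designs is *stable* if $N_i/n\to1/p$ in probability.

Suppose all observations are on the support. Let $\hat\eta_i$ be the location MLE from the responses $y_{ij}$ at $x_i$, taking the smallest maximizer in case of ties. The configuration at $x_i$ consists of the residuals $a_{ij}=y_{ij}-\hat\eta_i$. Put

$$J_i=\sum_j\psi'(a_{ij}),\qquad K_i=\sum_j\psi''(a_{ij}).$$

A design on the support is *ancillary* if each assignment depends on the past responses only through the current configurations. For the $D$-criterion on this support, the one-step ahead rule of Lane (2021) takes the following form.

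**Algorithm 1.** *Balanced relevant subset design.*

1. Take $\lceil n/(2p)\rceil$ observations at each $x_i$.
2. Assign each later observation to the point with the smallest current $J_i$, breaking ties at random.

**Theorem 3.1.** *Under (C1)–(C3), the fixed design with $N_i=n/p+O(1)$ observations at $x_i$ has $L_n\to p\gamma^2$. Every stable ancillary design has $\liminf L_n\ge\gamma^2$, and Algorithm 1 has $L_n\to\gamma^2$.*

The first assertion is the classical formula applied at $p$ points. The others show that adapting to the relevant subset divides the loss by exactly $p$.

## 4. Optimal Adaptive Design

### 4.1. The Lower Bound

Let $I_n$ be the label of the support point nearest to $x(n)$. A sequence of designs is *regular* if $I_n$ is asymptotically ancillary, meaning that

$$P_{\theta+h/\sqrt n}(I_n=i)-P_\theta(I_n=i)\to0\quad\text{for all }h\text{ and }i.$$

This excludes rules that use the true $\theta$ to place the last observation where the estimation error happens to be smallest. Let $c_p=E\min_{i\le p}\zeta_i^2$, where $\zeta\sim N(0,I_p)$.

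**Theorem 4.1.** *Under (C1)–(C3), every stable sequence of designs on $\mathcal X$ has $\liminf nL_n\ge c_p\,p\kappa$. If the sequence is also regular, then $\liminf nL_n\ge p\kappa$.*

### 4.2. A Coded Relevant Subset Design

Since $L_n$ is invariant under reparametrization, take $\theta_i=\eta_{x_i}(\theta)$ from now on. An observation at $x_p$ then leaves $\hat\theta_1$ unchanged, while an observation at a nearby point moves it slightly. The experimenter chooses the scale of this movement and can use it to write a message in the late digits of $\hat\theta_1$.

The observations used for writing produce new ancillary information, which requires a second, shorter message. To end the process, a final message must be written with one observation. The next lemma does this. It is a finite version of the constructions of Nikodym (1927) and Davies (1952), in which a set of small area contains most of a line through each of many points.

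**Lemma 4.2.** *Let $r\ge4$ be an integer and let $\tau=4^{-r^{17}}$. There is a random table $U$ that determines a slope function $c:\mathbb R^2\times\{0,\dots,r-1\}\to[0,1]$ and a decoder on $\mathbb R^2$ with the following property.*

*Fix $X,Y,j$ and $z$ with $1/r\le|z|\le r$. Put $c=c(X,Y,j)$, and let $(X',Y')$ be any measurable function of $c$. Outside an event of probability $30/r$, if $(X',Y')$ is within $\tau$ of $(X+cz,\,Y+z)$ in each coordinate, then the decoder maps it to a pair $(j,z')$ with $|z'-z|\le1/r$.*

For large $n$ set

$$\lambda=n^{1/(100p)},\quad R_1=\lceil\log^2n\rceil,\quad R_2=\lceil(\log\log n)^2\rceil,\quad R=R_1+R_2+1,\quad r=\lceil(\log n)^{1/20}\rceil.$$

Let $\mathcal W_l=\{k/R_l:k\in\mathbb Z,\ |k|\le R_l^3\}$ for $l=1,2$, with its points indexed from zero. Put $M_1=\lceil n^{0.6}\rceil$ and $M_2=|\mathcal W_1|$, and note that $|\mathcal W_2|\le r$. The small constant $\alpha>0$ depends only on $f$ and is chosen in Section 7.6. The table $U$ is fixed before the experiment and is part of the design.

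**Algorithm 2.** *Coded relevant subset design.*

1. Follow Algorithm 1 for the first $n-pR$ observations. Then take $R$ more at each of $x_1,\dots,x_{p-1}$. Denote the current MLE and statistics by $\tilde\theta,\tilde J_i,\tilde K_i$, and set
$$b=\partial_x\partial_{\theta_1}\eta_x(\tilde\theta)\big|_{x=x_p},\qquad X=n^4\tilde\theta_1,\qquad Y=\mu n\tilde\theta_p/p.$$
A *move with slope $c$* observes $y$ at $x_p+u$, where $u=cn^{-4}\tilde J_1/b$. Use $u=0$ instead if $b=0$ or $|u|>n^{-2}$. The move replaces $(X,Y)$ by $(X+cz,Y+z)$, where $z=\psi(y-\tilde\theta_p)$. A *move toward* a lattice $\Lambda$ has slope $\alpha\operatorname{dist}(X,\Lambda)$.

2. Round each $\tilde J_i$ to a multiple of $1/\lambda$ and each $\tilde K_i$ to a multiple of $\sqrt n/\lambda$. The region
$$|J_1-\mu n/p|\le\lambda^2\sqrt n,\qquad|J_i-J_1|\le\lambda^3,\qquad|K_i-\nu_3n/p|\le\lambda^2\sqrt n$$
contains $O(\sqrt n\lambda^{7p})=o(M_1)$ rounded vectors. Let $j_1$ be the index of the observed vector, or zero if it lies outside the region. Make $R_1$ moves toward $\mathbb Z+j_1/M_1$.

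3. Let $W_1$ be the sum of $v(y-\tilde\theta_p)$ over step 2, and let $j_2$ index the nearest point of $\mathcal W_1$. Make $R_2$ moves toward $n^{-0.7}(\mathbb Z+j_2/M_2)$.

4. Let $W_2$ be the corresponding sum over step 3, and let $j_3$ index the nearest point of $\mathcal W_2$. Make one move with slope $n^{-0.8}c(n^{0.8}X,Y,j_3)$.

**Theorem 4.3.** *Under (C1)–(C4), Algorithm 2 is stable and regular, its design points lie within $n^{-2}$ of the support, and $F=n\mu M+o(n^{-1})$. For a suitable sequence of tables,*

$$nL_n\to p\kappa.$$

*Thus $p\kappa$ is the least value of $\liminf nL_n$ over stable regular designs.*

*Remark 1.* Given the support and the table, the algorithm does not use $\theta$. The upper bound on (1) is proved on average over a random table whose distribution is also free of $\theta$.

*Remark 2.* Signalling through the state of a controlled system goes back to Witsenhausen (1968). Stabilization through a random gain, used in steps 2 and 3, is studied by Ranade and Sahai (2019). The proof of Lemma 4.2 combines Shannon's random coding with a stopped Takagi function. For related properties of that function see Buczolich (2008).

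## 5. Examples

### 5.1. Mean Function

Consider the Michaelis–Menten mean $\beta_1x/(\beta_2+x)$ on $[0,x_{\max}]$, with $\beta$ in a compact subset of $(0,\infty)^2$. Let $s\in[0,1]$ be $x/(\beta_2+x)$ divided by its value at $x_{\max}$. Take $x_1$ at $s=1$ and $x_2$ at $s=1/2$. In the coordinates $\theta_i=\eta_{x_i}$,

$$\dot\eta_x=\big(s(2s-1),\,4s(1-s)\big)^T,\qquad1-|\dot\eta_x|^2=(2s-1)^2(1-s)(1+5s).$$

The first coordinate of $\dot\eta_x$ has a nonzero derivative at $x_2$. Hence all the conditions on the mean hold at every interior parameter value.

### 5.2. Error Distributions

The three error densities in Lane (2021) satisfy (C1) and the error condition in (C4). For $p=2$ the asymptotic losses are as follows.

| Errors | $\kappa$ | FLOD | Algorithm 1 | Algorithm 2 |
|---|---|---|---|---|
| Cauchy | $2$ | $5$ | $2.5$ | $4/n$ |
| Exponential power, exponent 4 | $0$ | $2.38$ | $1.19$ | $o(1/n)$ |
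| $q$-Gaussian, $q=3/2$ | $1/8$ | $1.25$ | $0.625$ | $1/(4n)$ |

To compute $\kappa$, write $\varepsilon=\tan(\varphi/2)$. For Cauchy errors $\varphi$ is uniform, $\psi=\sin\varphi$ and $\psi'=\cos\varphi+\cos^2\varphi$. Then $\mu=1/2$ and the conditional variance is $\cos^2\varphi$.

After rescaling, the $q$-Gaussian density is proportional to $(1+\varepsilon^2)^{-2}$. The score doubles and $\varphi$ has density $(1+\cos\varphi)/(2\pi)$. Then $\mu=2$ and the conditional variance is $4\cos^2\varphi\sin^2\varphi$.

## 6. Discussion

In the saturated setting considered here, the RSD is optimal among stable ancillary designs. Its remaining loss of $\gamma^2$ observations is a consequence of using only ancillary statistics, since non-ancillary adjustments of size $n^{-2}$ reduce the loss to $O(1/n)$.

The result concerns the information carried by the reported value of the MLE, and no improvement in mean square error is claimed. Algorithm 2 needs a very large sample and high numerical precision. Its purpose is to show that Theorem 4.1 is sharp. Non-saturated designs, and the exact rate when $\kappa=0$, are not settled here.

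## 7. Technical Details

The conditions are as follows.

- **(C1)** $f>0$, $\rho\in C^5$, and $\rho(y)\to\infty$ as $|y|\to\infty$. For each $T$, the envelope $e_T(\varepsilon)=\max_{0\le k\le5}\sup_{|t|\le T}|\rho^{(k)}(\varepsilon-t)|$ has all moments finite.
- **(C2)** $\mathcal X$ is a compact interval. The MLE is a measurable maximizer over a compact set $\Theta$ with $\theta$ in its interior. The mean is $C^3$ on a neighborhood of $\mathcal X\times\Theta$. The map $\theta\mapsto(\eta_{x_i}(\theta))_{i\le p}$ is one-to-one with nonsingular Jacobian on a neighborhood of $\Theta$.
- **(C3)** $d(x):=p^{-1}\dot\eta_x^TM^{-1}\dot\eta_x<1$ for $x\notin\{x_1,\dots,x_p\}$.
- **(C4)** $x_p$ is interior to $\mathcal X$, and $\partial_x\dot\eta_x$ is not a multiple of $\dot\eta_x$ at $x=x_p$. Also $P(|\psi(\varepsilon)|\le t)=O(t^a)$ as $t\downarrow0$, for some $a>0$.

In the coordinates $\theta_i=\eta_{x_i}$, $M=I/p$ and $d(x)=|\dot\eta_x|^2$. Under (C4) the points are labelled so that $\partial_x\partial_{\theta_1}\eta_x\ne0$ at $x_p$.

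The score $S=\sum_t\psi(\varepsilon(t))\dot\eta_{x(t)}$ is a martingale, and $F=\mu E\sum_t\dot\eta_{x(t)}\dot\eta_{x(t)}^T$. Put $V_n=\operatorname{tr}(F-G)$. The inequality $p|G|^{1/p}\le\operatorname{tr}G$ gives

$$L_n\ge E\sum_t\{1-d(x(t))\}+V_n/\mu.\tag{2}$$

If $\|G-\mu nI/p\|=O(1)$, Taylor expansion of the determinant shows that the two sides differ by $O(\|G-\mu nI/p\|^2/n)$.

### 7.1. Preliminary Expansions

Draw the errors from $p$ independent streams, using stream $i$ for the points nearest to $x_i$. The errors in order of observation remain independent with density $f$. For one stream write

$$\Sigma_m^{(k)}(t)=\sum_{j\le m}\rho^{(k)}(\varepsilon_j-t).$$

Fix a large $T>2\sup|\eta|+1$. Let $\Omega$ be the event that the following hold in every stream, for all $n/(2p)\le m\le n$:

- (a) $e_T(\varepsilon_j)\le\lambda$ for $j\le n$;
- (b) $\sup_{|t|\le T}|\Sigma_m^{(k)}(t)-mE\rho^{(k)}(\varepsilon-t)|\le\lambda\sqrt n$ for $k\le4$;
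- (c) $\inf_{|t|>T}\Sigma_m^{(0)}(t)\ge\Sigma_m^{(0)}(0)+m$;
- (d) $|\sum_{l<j\le m}\{v(\varepsilon_j)-\mu\}|\le\lambda\sqrt{m-l}$ for $l<m$.

The complement of $\Omega$ is *negligible*, meaning that its probability is $O(n^{-k})$ for every $k$. For (a), (b) and (d) this follows from moment inequalities and a union bound. In (b), first bound the supremum by the absolute value at zero plus the integral of the absolute derivative. For (c), use the bounded variable $\min\{T,\inf_{|t|>T}\rho(\varepsilon-t)\}$, whose mean exceeds $E\rho(\varepsilon)+2$ for large $T$.

The function $E\rho(\varepsilon-t)$ is uniquely minimized at zero, with second derivative $\mu$ there. Hence, for small constants $t_0,c_0>0$, on $\Omega$

$$\Sigma_m^{(2)}(t)\ge c_0n\quad(|t|\le t_0),\qquad\Sigma_m^{(0)}(t)\ge\Sigma_m^{(0)}(0)+c_0n\quad(|t|\ge t_0).\tag{3}$$

Choose $t_0$ so that $\mathcal B=\theta+[-t_0,t_0]^p\subset\Theta$. By (b) and (3), the minimizer $\Delta$ of $\Sigma_m^{(0)}$ satisfies

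$$\Delta=O(\lambda/\sqrt n),\qquad\text{and}\qquad\Sigma_m^{(k)}(t)=m\nu_k+O(\lambda\sqrt n+n|t|)\quad(k\le4,\ |t|\le T).\tag{4}$$

For the same stream put $S^\circ=\Sigma_m^{(1)}(0)$, $J=\Sigma_m^{(2)}(\Delta)$ and $K=\Sigma_m^{(3)}(\Delta)$. Taylor's theorem, (4) and $\Sigma_m^{(1)}(\Delta)=0$ give, on $\Omega$,

$$S^\circ=m\mu\Delta+O(\lambda^2),\qquad J=\sum_{j\le m}v(\varepsilon_j)+O(\lambda^2),\tag{5}$$

$$S^\circ=\Delta J+\tfrac12\Delta^2K+\tfrac16\Delta^3m\nu_4+O(\lambda^4/n).\tag{6}$$

A subscript $i$ denotes these quantities for stream $i$ at $m=N_i$. For designs with $N_i\ge n/(2p)$, (3) and Burkholder's inequality show that $\sqrt n\Delta_i1_\Omega$ has bounded moments of every order.

Now stop Algorithm 1 after $n-o(n)$ observations. On $\Omega$,

$$\max_{i,j}|J_i-J_j|=O(\lambda^2),\qquad N_i=p^{-1}\textstyle\sum_jN_j+O(\lambda\sqrt n).\tag{7}$$

To see this, note from (d) and (5) that $J_i$ rises by at most $O(\lambda^2)$ in one step and falls by at most $O(\lambda^2)$ over any number of steps. If $x_i$ is selected after the initial run, then $J_i$ was minimal at its last selection. Its final value is therefore at most $\min_jJ_j+O(\lambda^2)$. The most frequently used point has $J_i\ge\mu n/p-o(n)$, whereas a point never selected would have $J_j=\mu n/(2p)+o(n)$. So every point is selected, and the first claim follows. The second follows from (4).

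### 7.2. Proof of Proposition 2.1

If $\psi$ is nondecreasing, each level set is a point or an interval on which $\psi'=0$. Thus $\psi'$ is a function of $\psi$, and $\kappa=0$.

Otherwise Sard's theorem gives a regular value $s=\psi(y_1)\ne0$ with $\psi'(y_1)<0$. Since $\rho\to\infty$, $\psi$ is negative somewhere to the left of $y_1$ and positive somewhere to the right. It therefore also crosses $s$ upward, with positive derivative. If $\psi'=g(\psi)$ almost everywhere, then $g$ is both positive and negative almost everywhere near $s$, which is impossible. ∎

### 7.3. Proof of Theorem 3.1

Let $\omega(t)=t+\nu_3t^2/(2\mu)$. On $\Omega\cap\{\min_i N_i\ge n/(2p)\}$, (4) and (6) give

$$\hat\theta=\theta+\Delta,\qquad S_i=\omega(\Delta_i)J_i+O(\lambda^3/\sqrt n).\tag{8}$$

By (5), $Q=\sum_iJ_i$ satisfies $(Q-\mu n)/\sqrt n\Rightarrow N(0,\gamma^2\mu^2)$ for every stable design on the support.

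*Lower bounds.* Let $A$ consist of the final configurations and the randomization. For an ancillary design, the event $\{N_i=m_i\text{ for all }i\}$ depends only on the randomization and the configurations of the first $m_i$ errors in each stream. The formula of Fisher (1934) therefore remains valid, as in Lane (2019). That is, given $A$, the $\Delta_i$ are independent with densities proportional to $\prod_jf(a_{ij}+t)$.

By (4), with probability tending to one, the $i$th log density on $|t|\le\lambda^2/\sqrt n$ is a constant minus $t^2\{\mu n/p+o(n)\}/2$. The conditional mass outside this interval tends to zero in probability. Hence $(A,\sqrt n\Delta)$ is within $o(1)$ in total variation of $(A,Z)$, where $Z\sim N(0,pI/\mu)$ is independent of $A$.

For $k>0$ put $u_i=\inf_\chi E\min\{(J_i-\chi)^2/n,k\}$. Use (8), the total variation approximation, and $\min(ab,k^2)\ge\min(a,k)\min(b,k)$. Uniformly in $\phi$,

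$$E\{S_i-\phi_i(\hat\theta)\}^2\ge u_i\,E\min(Z_1^2,k)-o(1).\tag{9}$$

Since $\min\{(\sum b_i)^2,k\}\le p\sum\min(b_i^2,k)$,

$$p\sum_iu_i\ge\inf_\chi E\min\{(Q-\chi)^2/n,k\}.$$

The integrands are uniformly bounded and Lipschitz in $(Q-\mu n)/\sqrt n$. The right side therefore tends to $\gamma^2\mu^2$ as $n\to\infty$ and then $k\to\infty$. By (1) and (9), $\liminf V_n\ge\gamma^2\mu$. For the fixed design each $u_i$ has the iterated limit $\gamma^2\mu^2/p$, so $\liminf V_n\ge p\gamma^2\mu$.

*Upper bounds.* Take $\phi_i=\omega(\hat\theta_i-\theta_i)\mu n/p$. For Algorithm 1, (7) gives $J_i=Q/p+O(\lambda^2)$. By (5), the martingale central limit theorem and $\operatorname{Cov}(\psi,v)=0$, the variables $\sqrt n\Delta_i$ and $(J_i-\mu n/p)/\sqrt n$ have independent centered normal limits. The variances are $p/\mu$ and $\gamma^2\mu^2/p^2$. For the fixed design the second variance is $\gamma^2\mu^2/p$.

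All moments are bounded on $\Omega$, and its complement is negligible. Thus $\limsup V_n$ is at most $\gamma^2\mu$ and $p\gamma^2\mu$ in the two cases. In both, $F=\mu nI/p+O(1)$, using symmetry for Algorithm 1. Now apply (2) and the sentence following it. ∎

### 7.4. Proof of Theorem 4.1

Pass to a subsequence along which $nL_n$ converges to its lower limit, which may be assumed finite. By (2) and (C3), the largest distance from a design point to the support tends to zero in probability.

Let $\mathcal R$ be the negative log likelihood of the first $n-1$ observations, with minimizer $\tilde\theta$. Moving these points to the support, while keeping their errors, changes $\mathcal R$ and its first two derivatives by $o_p(n)$ uniformly on $\Theta$. By (3), with probability tending to one,

$$\nabla^2\mathcal R\ge c_0nI/2\ \text{ on }\mathcal B,\qquad\mathcal R\ge\mathcal R(\theta)+c_0n/2\ \text{ off the interior of }\mathcal B.\tag{10}$$

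By stability, the Hessian is $\mu nI/p+o_p(n)$ on shrinking neighborhoods of $\theta$. The martingale central limit theorem then gives

$$\zeta_n:=(\mu n/p)^{1/2}(\tilde\theta-\theta)\Rightarrow N(0,I).$$

Condition on the past, including $x=x(n)$, and suppose (10) holds. For bounded $s$, let $\theta(s)$ minimize $\mathcal R-s\eta_x$. Then $\theta(0)=\tilde\theta$, and the implicit function theorem gives $\theta'(s)=O(1/n)$. Fix $k$ and, for $|e|\le k$, define

$$y(e)=e+\eta_x\{\theta(\psi(e))\}.$$

If the last response equals $y(e)$, then $\theta(\psi(e))$ solves the full likelihood equation. The last log likelihood term and its first two derivatives are bounded, so (10) shows that this solution is the MLE. Thus the MLE depends on $e$ only through $\psi(e)$.

Put $\delta=\eta_x(\tilde\theta)-\eta_x(\theta)=O_p(n^{-1/2})$. Uniformly in $|e|\le k$, $y'(e)=1+O(1/n)$ and the last error equals $e+\delta+O(1/n)$. The conditional density of $e$ is therefore $f(e)\{1+o_p(1)\}$, and

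$$S=-\nabla\mathcal R(\theta)+\dot\eta_x\{\psi(e)+\delta\psi'(e)\}+O_p(1/n).$$

Apart from the remainder, the only term of $S-\phi(\hat\theta)$ that need not be a function of $\psi(e)$ is $\dot\eta_x\delta\psi'(e)$. Hence, uniformly in $\phi$,

$$nE\big[|S-\phi(\hat\theta)|^2\mid\text{past}\big]\ge n\delta^2d(x)\sigma_k^2-o_p(1),\qquad\sigma_k^2=\inf_g\int_{-k}^k\{\psi'-g(\psi)\}^2f.$$

Write $1_k=1\{|\varepsilon|\le k\}$. By dominated convergence, as $k\to\infty$,

$$\sigma_k^2=E[\psi'^21_k]-E\big[E(\psi'1_k\mid\psi)^2/E(1_k\mid\psi)\big]\to\kappa\mu^2.$$

Also $d(x)\to1$ in probability and $n\delta^2=(p/\mu)\zeta_{n,I_n}^2+o_p(1)$. Take a further subsequence with $(\zeta_n,I_n)\Rightarrow(\zeta,I)$. Fatou's lemma, (1) and (2) yield

$$\liminf nL_n\ge p\kappa\,E\zeta_I^2\ge c_p\,p\kappa.$$

The log likelihood ratio of the past at $\theta+h(p/\mu n)^{1/2}$ is $h^T\zeta_n-|h|^2/2+o_p(1)$. For a regular design, Le Cam's third lemma gives

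$$E\big[1\{I=i\}\,e^{h^T\zeta-|h|^2/2}\big]=P(I=i)\quad\text{for all }h.$$

By uniqueness of moment generating functions, $\zeta$ is independent of $I$. Then $E\zeta_I^2=1$. ∎

### 7.5. Proof of Lemma 4.2

*A family of lines.* Let $Z_k(a)$, $a\in[0,1)$, be the simple random walk whose $k$th step is $+1$ or $-1$ according as the $k$th binary digit of $a$ is 0 or 1. Stop it at $\pm r^8$. Put

$$\Gamma_k(a)=r^{-6}\int_0^aZ_k,\qquad k^*=r^{17},\qquad\Gamma=\Gamma_{k^*}.$$

On each dyadic interval of length $2^{-k}$, the function $\Gamma_k$ is linear, and $\Gamma_{k+1}-\Gamma_k$ is either zero or a tent of height $r^{-6}2^{-k-1}$. So $\Gamma$ extends continuously with period one, $|\Gamma'|\le r^2$, and

$$0\le\Gamma-\Gamma_k\le r^{-6}2^{-k}\qquad(0\le k\le k^*).\tag{11}$$

Let $\mathcal G$ be the set of $a$ whose walk visits both $2r^7$ and $-2r^7$ by time $k^*$. Each of these levels is missed before absorption with probability at most $2/r$. The mean absorption time is $r^{16}$. By Markov's inequality, $\mathcal G$ has measure at least $1-5/r$.

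*Small cross sections.* Fix $t$ with $1/(2r)\le|t|\le2r$. Let $l$ be the integer nearest to $-r^6/t$, so that $|l|\le2r^7$. The first visit to $l$ defines at most $2^{k^*}$ disjoint dyadic intervals that cover $\mathcal G$.

On such an interval, of length $2^{-k}$, the slope of $a+t\Gamma_k(a)$ is at most $|t|r^{-6}/2$ in absolute value. By (11), $a+t\Gamma(a)$ oscillates there by at most $3r^{-5}2^{-k}$. Let $E_t$ be the closed $2\tau$-neighborhood, modulo one, of $\{a+t\Gamma(a):a\in\mathcal G\}$. Its measure satisfies

$$|E_t|\le3r^{-5}+4\tau2^{k^*}\le4r^{-5}.\tag{12}$$

*The code.* The table consists of independent uniform variables $U_{j,g}$ on $[0,1]$, for $0\le j<r$ and $g\in r^{-2}\mathbb Z$. Given $(X,Y,j)$, let $g=r^{-2}\lfloor r^2Y\rfloor$ and solve

$$a+(Y-g)\Gamma(a)=X-U_{j,g}$$

for $a$. Set $c=\Gamma(a)$. The left side has derivative in $(0,2)$ and commutes with integer shifts. Thus $a$ is unique, and $a$ modulo one has density at most 2. It lies outside $\mathcal G$ with probability at most $10/r$.

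The decoder examines the pairs $(j',g')$ with $1/(2r)\le|Y'-g'|\le2r$, of which there are at most $5r^4$. It accepts a pair if $X'-U_{j',g'}\in E_{Y'-g'}$ modulo one. If exactly one pair is accepted, it returns $(j',Y'-g')$. Otherwise it returns $(0,0)$.

*Errors.* Suppose $(X',Y')$ is within $\tau$ of $(X+cz,Y+z)$. Then $t=Y'-g$ satisfies $|t-z|\le r^{-2}+\tau\le1/(2r)$, so the true pair is examined. Moreover $X'-U_{j,g}$ is within $2\tau$ of $a+t\Gamma(a)$. The true pair is therefore accepted whenever $a\in\mathcal G$ modulo one.

Every other table entry is independent of $(X',Y')$. By (12), the probability that some false pair is accepted is at most $5r^4\cdot4r^{-5}=20/r$. ∎

### 7.6. Proof of Theorem 4.3

Algorithm 1 treats the streams symmetrically, and each stream then receives exactly $R$ further observations. Thus $EN_i=n/p$ and $F=\mu nI/p+O(Rn^{-2})$ for every table. Stability follows from (7), and regularity holds because $I_n=p$. By (4), (5) and (7), the rounded vector of step 2 lies in the stated region on $\Omega$.

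Below, expectations include the random table, and pathwise estimates hold on $\Omega$. Index the moves by $s=1,\dots,R$, with slopes $c_s$, displacements $u_s$, scores $z_s$ and errors $\varepsilon_s$.

*The MLE follows $(X,Y)$.* Applying (4) and (a) to the last $R$ terms of stream $p$ gives

$$(\mu n/p)(\theta_p+\Delta_p-\tilde\theta_p)=\sum_s\psi(\varepsilon_s)+O(R\lambda^2/\sqrt n),\tag{13}$$

$$J_p=\tilde J_p+\sum_sv(\varepsilon_s)+O(R\lambda^2/\sqrt n),\qquad K_p=\tilde K_p+O(R\lambda).\tag{14}$$

The other streams do not change during the moves. Replacing $\varepsilon_s$ by $y_s-\tilde\theta_p$ changes $\psi$ and $v$ by $O(\lambda^2/\sqrt n)$.

The displacements change the log likelihood and its gradient by $O(R\lambda n^{-2})$, uniformly on $\Theta$. By (3),

$$\hat\theta=\theta+\Delta+O(R\lambda n^{-3}),\qquad S_i=S_i^\circ+O(R\lambda n^{-2}).\tag{15}$$

In particular $|\hat\theta-\tilde\theta|=O(\lambda^2/n)$. Since $\partial_{\theta_1}\eta_{x_p}\equiv0$,

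$$\partial_{\theta_1}\eta_{x_p+u_s}(\hat\theta)=u_s\{b+O(\lambda^2/n)\}.$$

By (C4), $b$ is bounded away from zero, so no $u_s$ is truncated. The first likelihood equation becomes

$$(\hat\theta_1-\tilde\theta_1)\tilde J_1\{1+O(\lambda^2/n)\}=\sum_su_s\{b+O(\lambda^2/n)\}\{z_s+O(\lambda^3/n)\}.$$

Substitute $u_s=c_sn^{-4}\tilde J_1/b$, and use (13) and (15) for the coordinate $p$. The final values of $X$ and $Y$ satisfy

$$n^4\hat\theta_1=X+O(\lambda^4/n),\qquad\mu n\hat\theta_p/p=Y+O(\lambda^3/\sqrt n).\tag{16}$$

*The first two messages.* For all real $w$, $|1+w|^{1/2}=1+w/2-w^2/8+O(|w|^3)$. Hence

$$E|1\pm\alpha\psi(\varepsilon)|^{1/2}=1-\alpha^2\mu/8+O(\alpha^3).$$

Fix a small $\alpha\le1$. By continuity there is $\varrho<1$ such that $E|1\pm\alpha\psi(\varepsilon+t)|^{1/2}\le\varrho$ for all small $t$.

Consider the event $|\tilde\theta_p-\theta_p|\le n^{-1/3}$, which is determined before the moves and contains $\Omega$. On it, the distance $D_s$ from $X$ to the target lattice satisfies

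$$E[D_s^{1/2}\mid\text{past}]\le\varrho D_{s-1}^{1/2}.$$

For a lattice of period $\sigma$, the distance after $R_l$ moves therefore exceeds $\sigma/(4M_l)$ with probability at most $(2M_l)^{1/2}\varrho^{R_l}$. This is negligible for $l=1$. For $l=2$ it is smaller than every power of $1/\log n$.

Steps 3 and 4 change $X$ by $O(R\lambda n^{-0.7})=o(1/M_1)$. Step 4 changes it by $O(\lambda n^{-0.8})=o(n^{-0.7}/M_2)$. The error in the first part of (16) is smaller still. Outside the exceptional events, $j_1$ and $j_2$ are thus recovered by reducing $n^4\hat\theta_1$ modulo $1$ and modulo $n^{-0.7}$ and rounding.

*The last message.* Condition on all errors and on the tie breaking. The MLE then depends on the table only through the last slope. Apply Lemma 4.2 at the point $(n^{0.8}X,Y)$ reached before step 4, with

$$z=\psi(\varepsilon_R),\qquad(X',Y')=(n^{4.8}\hat\theta_1,\ \mu n\hat\theta_p/p).$$

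By (16) the discrepancy is $O(\lambda^4n^{-0.2})$, which is below $\tau=n^{-o(1)}$. By (C1) and (C4), $|z|\in[1/r,r]$ except with probability $O(r^{-1}+r^{-a})$. With a failure probability of the same order, $\hat\theta$ therefore yields $j_3$ and a value $z'$ within $1/r$ of $\psi(\varepsilon_R)$.

Let $\bar W_l\in\mathcal W_l$ be the decoded value of $W_l$. Then $(\bar W_l-W_l)1_\Omega\to0$ in $L^4$. Indeed, there are three sources of error:

- Rounding contributes at most $1/R_l$.
- Truncation contributes at most $E[W_l^41_\Omega;\,|W_l|>R_l^2]=O(R_l^{-2})$ to the fourth moment, because $E[W_l^{10}1_\Omega]=O(R_l^{10})$.
- Incorrect decoding contributes $O(R_l^8)$ times its probability, and this tends to zero for both values of $l$.

*Reconstruction of the score.* Fix a bounded Lipschitz function $g$. Let $\bar J_i$ and $\bar K_i$ be the values decoded from $j_1$, using a default vector for an invalid index. Add $\bar W_1+\bar W_2+g(z')$ to $\bar J_p$. With $\hat\Delta=\hat\theta-\theta$, define

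$$\phi_i(\hat\theta)=\hat\Delta_i\bar J_i+\tfrac12\hat\Delta_i^2\bar K_i+\tfrac16\hat\Delta_i^3\nu_4n/p.$$

Since $\phi=O(n)$ everywhere, negligible events may be discarded. By (6), (14) and (15),

$$S_i-\phi_i=\Delta_i(J_i-\bar J_i)+O(\Delta_i^2\sqrt n/\lambda)+O(\lambda^4/n).$$

Both remainders are $o(n^{-1/2})$ in $L^2$. For $i<p$, $|J_i-\bar J_i|\le1/\lambda$. For $i=p$, (14) and the decoding bounds give

$$J_p-\bar J_p=v(\varepsilon_R)-g(\psi(\varepsilon_R))+o(1)\quad\text{in }L^4.$$

By (5) and (7), $\Delta_p=pS'/(\mu n)+O(\lambda^2/n)$, where $S'=S_p^\circ-\psi(\varepsilon_R)$. The variable $S'$ is independent of $\varepsilon_R$, and $ES'^2=\mu(n/p-1)$. Therefore

$$\limsup n\,E_UV_n\le(p/\mu)\,E\{v-g(\psi)\}^2.$$

Bounded Lipschitz functions are dense in $L^2$ of the law of $\psi(\varepsilon)$, so the infimum of the right side over $g$ is $p\kappa\mu$. For each $n$, choose a table for which $V_n$ is at most its average. Then $G=\mu nI/p+O(1/n)$, and the first term on the right of (2) is $O(Rn^{-2})$. It follows that $L_n=V_n/\mu+o(1/n)$, and so $\limsup nL_n\le p\kappa$. Theorem 4.1 gives the reverse inequality. ∎

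## References

Buczolich, Z. (2008). Irregular 1-sets on the graphs of continuous functions. *Acta Math. Hungar.* **121**, 371–393.

Davies, R. O. (1952). On accessibility of plane sets and differentiation of functions of two real variables. *Proc. Cambridge Philos. Soc.* **48**, 215–232.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* **3**, 1189–1242.

Fisher, R. A. (1925). Theory of statistical estimation. *Proc. Cambridge Philos. Soc.* **22**, 700–725.

Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proc. Roy. Soc. A* **144**, 285–307.

Grambsch, P. (1983). Sequential sampling based on the observed Fisher information to guarantee the accuracy of the maximum likelihood estimator. *Ann. Statist.* **11**, 68–77.

Lane, A. (2019). Efficiency of observed information adaptive designs. arXiv:1912.08162.

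Lane, A. (2021). Optimal relevant subset designs in nonlinear models. arXiv:2106.09633.

Lane, A. (2022). Efficiency requires adaptation. arXiv:2206.10437.

Nikodym, O. (1927). Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. *Fund. Math.* **10**, 116–168.

Okamoto, I., Amari, S. and Takeuchi, K. (1991). Asymptotic theory of sequential estimation: differential geometrical approach. *Ann. Statist.* **19**, 961–981.

Pollard, D. (2013). A note on insufficiency and the preservation of Fisher information. *IMS Collections* **9**. arXiv:1107.3797.

Ranade, G. and Sahai, A. (2019). Control capacity. *IEEE Trans. Inform. Theory* **65**, 235–254.

Rao, C. R. (1961). Asymptotic efficiency and limiting information. *Proc. Fourth Berkeley Symp.* **1**, 531–545.

Witsenhausen, H. S. (1968). A counterexample in stochastic optimum control. *SIAM J. Control* **6**, 131–147.
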